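\documentclass[aps,pra,twocolumn]{revtex4}

\usepackage{amsmath,amsthm,amsfonts}

\begin{document}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\proj}[1]{| #1\rangle\!\langle #1 |}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Risk}{\mathcal{R}}
\def\Id{1\!\mathrm{l}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exactly optimal mixed-state estimation via ``Telling the experimentalist what to measure''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An honest experimentalist reports the mean of her posterior
distribution. We determine which measurement she should make, for any
number of copies of a mixed state in any dimension: it is Keyl's
highest-weight measurement. Every estimation procedure can be replaced
by one that uses this measurement and is at least as accurate on
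average over the unknown eigenbasis. The comparison holds for every
spectrum and every unitarily invariant proper scoring rule at once.
It covers relative entropy, and extends to Hellinger loss and
principal component analysis. For these losses the measurement is
exactly minimax, and exactly optimal for every unitarily invariant
prior. For strictly proper rules and nondegenerate priors it is
essentially the only optimal measurement. We give the optimal estimate
in closed form.
\end{abstract}

\maketitle

An experimentalist with $n$ copies of an unknown $d$-dimensional state
must decide what to measure and what to report. Blume-Kohout and
Hayden \cite{BKH} settled the second question. Under any reward scheme
that enforces honesty, she should report her Bayesian mean. The first
question has been solved exactly for pure states
\cite{MassarPopescu,Hayashi98,HDW} and for qubits
\cite{Vidal,TarrachVidal,Bagan}. For mixed states with $d\geq3$, the
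optimality results known to us are asymptotic \cite{KahnGuta,Grootveld},
or hold up to constant or logarithmic factors \cite{OW,Haah,PSW}.

We give an exact answer for all $n$ and $d$, provided that the problem
has no preferred basis. A single measurement, introduced by Keyl
\cite{Keyl}, is best (1) whatever she knows about the spectrum of the
state and (2) whichever honest scheme she is paid by. The proof rests
on a new extremal property of highest weight vectors.

\textbf{Paying the Experimentalist: }
We use the game of Ref.~\cite{BKH}. Alice reports a state $\sigma$.
Bob measures a fresh copy of the true state $\rho$ and pays her
according to the outcome. We let him use any POVM, which may depend on
$\sigma$ (see also \cite{Frongillo}). Her expected reward is then
\begin{equation}
R(\rho:\sigma)=\Tr(\rho L_\sigma)
\end{equation}
for some Hermitian $L_\sigma$, and her \emph{loss} is
$\ell(\rho,\sigma)=R(\rho:\rho)-R(\rho:\sigma)$. The scheme is
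\emph{proper} if $\ell\geq0$, and \emph{strictly proper} if in addition
$\ell>0$ whenever $\sigma\neq\rho$. It is \emph{invariant} if $R$ is
unchanged when both states are conjugated by the same unitary.

Rewards are assumed finite, with one exception. We allow the
logarithmic scheme $L_\sigma=\ln\sigma$ of Ref.~\cite{BKH}, whose loss
is the relative entropy $S(\rho\|\sigma)$.

Spectra will always be listed in non-increasing order, and identified
with diagonal matrices. Let $Q_k$ project onto the first $k$ basis
vectors of $\mathbb{C}^d$. If $\rho=UpU^\dagger$ and $\sigma=s$, then
\begin{equation}
\Delta_{km}(U)=\min(k,m)-\Tr(Q_kUQ_mU^\dagger)\geq0
\end{equation}
measures the misalignment between the leading $k$ eigenvectors of
$\sigma$ and the leading $m$ eigenvectors of $\rho$. We call a
unitarily invariant, measurable loss with values in $[0,\infty]$ an
\emph{alignment loss} if
\begin{equation}\label{eq:align}
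\ell(UpU^\dagger,s)=\ell(p,s)+\sum_{k,m=1}^{d-1}w_{km}(p,s)\,\Delta_{km}(U)
\end{equation}
for some weights $w_{km}(p,s)\in[0,\infty]$. Here $0\cdot\infty=0$.

\begin{lemma}\label{lem:align}
The loss of every invariant proper scheme is an alignment loss. So is
$1-\Tr(\rho^\alpha\sigma^{1-\alpha})$ for $0<\alpha<1$.
\end{lemma}

\textbf{Proof}: A real diagonal matrix $f$ can be written as
$f_d\Id+\sum_{m<d}(f_m-f_{m+1})Q_m$. For two such matrices $f$ and $l$,
this gives
\begin{multline}\label{eq:abel}
\Tr(fl)-\Tr(UfU^\dagger l)\\
=\sum_{k,m<d}(f_m-f_{m+1})(l_k-l_{k+1})\,\Delta_{km}(U).
\end{multline}
Taking $f=p^\alpha$ and $l=s^{1-\alpha}$ proves the second claim.

For the first, invariance forces $L_s$ to commute with every unitary
that commutes with $s$. So $L_s$ is a diagonal matrix $l$, and
$l_a=l_b$ whenever $s_a=s_b$. If the true state is $s$, Alice cannot
gain by exchanging two entries of her report, so
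$(s_a-s_b)(l_a-l_b)\geq0$. Hence $l$ is non-increasing, and we apply
Eq.~(\ref{eq:abel}) with $f=p$. For the logarithmic scheme and singular
$s$, take $l_a=\max(\ln s_a,-N)$ and let $N\to\infty$. \qed

Principal component analysis is covered as well. There Alice reports a
projector $Q$ of fixed rank $k$, encoded as $\sigma=Q/k$, and loses
$p_1+\dots+p_k-\Tr(\rho Q)$. This is Eq.~(\ref{eq:abel}) with $f=p$ and
$l=Q_k$.

\textbf{The Well-Equipped Experimentalist: }
Alice may measure her $n$ copies jointly. A \emph{procedure} $\A$
consists of a POVM $M_y\,\dd y$ and a report $\sigma_y$ for each
outcome $y$, where $\dd y$ is any measure on the outcomes. Its
\emph{risk} is
\begin{equation}
\Risk_\ell(\A,\rho)=\int\Tr(M_y\rho^{\otimes n})\,\ell(\rho,\sigma_y)\,\dd y .
\end{equation}

Schur--Weyl duality \cite{GW} states that
\begin{equation}
(\mathbb{C}^d)^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes\mathbb{C}^{N_\lambda},
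\quad
\rho^{\otimes n}=\bigoplus_\lambda q_\lambda(\rho)\otimes\Id .
\end{equation}
The sums run over partitions $\lambda_1\geq\dots\geq\lambda_d\geq0$ of
$n$, and $q_\lambda$ is the irreducible polynomial representation with
highest weight $\lambda$. It acts on a space $V_\lambda$ of dimension
$D_\lambda$, with unit highest weight vector $v_\lambda$.

Keyl's \emph{highest-weight measurement} (HWM) first determines
$\lambda$. It then measures $V_\lambda$ with the POVM
$D_\lambda\,q_\lambda(U)\proj{v_\lambda}q_\lambda(U)^\dagger\,\dd U$,
where $\dd U$ is normalized Haar measure on $U(d)$. The outcome
$(\lambda,U)$ has density
\begin{equation}
N_\lambda D_\lambda\bra{v_\lambda}q_\lambda(U^\dagger\rho U)\ket{v_\lambda}.
\end{equation}

\begin{theorem}[The best measurement]\label{thm:main}
For every procedure $\A$ on $n$ copies there is a procedure $\A^\star$,
consisting of HWM on $n$ copies followed by classical processing, such
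that
\begin{equation}\label{eq:main}
\Risk_\ell(\A^\star,\rho)\leq\int\Risk_\ell(\A,U\rho U^\dagger)\,\dd U
\end{equation}
for every state $\rho$ and every alignment loss $\ell$.
\end{theorem}

The procedure $\A^\star$ depends on neither $\rho$ nor $\ell$. Standard
symmetry arguments \cite{Holevo} show only that Alice may use a POVM
built from the orbits of \emph{some} states on $V_\lambda$. We must
show that $v_\lambda$ is always the best choice, and this takes three
lemmas.

\textbf{The highest weight vector is extremal}: Fix $\lambda$ and omit
it from $V,q,v,D$. Let $e_{ab}$ be the $d\times d$ matrix units, and
$E_{ab}$ their Lie algebra action on $V$. Thus $E_{ab}^\dagger=E_{ba}$,
$E_{aa}v=\lambda_av$, and $E_{ab}v=0$ for $a<b$. The Hermitian operator
\begin{equation}
X=\sum_{a,b}E_{ba}\otimes e_{ab}
\end{equation}
on $V\otimes\mathbb{C}^d$ commutes with every $q(U)\otimes U$.

Divide $1,\dots,d$ into maximal runs on which $\lambda_a$ is constant.
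Suppose there are $J$ runs, and that the $i$th starts at $a_i$ and has
length $d_i$. By Pieri's rule \cite{GW}, $V\otimes\mathbb{C}^d$ is the
sum of the $J$ inequivalent irreducible representations
$V_{\lambda+e_{a_i}}$. Call their projectors $P_i$. Comparing
eigenvalues of the quadratic Casimir operator gives
\begin{equation}
X=\sum_{i=1}^Jx_iP_i,\qquad x_i=\lambda_{a_i}-a_i+1 .
\end{equation}
With $z_i=x_i-d_i$ we have $x_1>z_1>x_2>\dots>x_J>z_J$.

We need two facts about the resolvent $K(z)=(z-X)^{-1}$, both proved in
Appendix \ref{app:resolvent}. The first is a product formula. Define
$g_k(z)=1+\Tr[(\proj{v}\otimes Q_k)K(z)]$, and let $k_i$ count the
indices $a\leq k$ in the $i$th run. Then
\begin{equation}\label{eq:product}
g_k(z)=\prod_{a\leq k}\frac{z-\lambda_a+a}{z-\lambda_a+a-1}
=\prod_{i=1}^J\frac{z-x_i+k_i}{z-x_i}.
\end{equation}
The second is that, for every state $\omega$ on $V$, every projector
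$Q$ on $\mathbb{C}^d$ and every $i$,
\begin{equation}\label{eq:ppt}
1+\Tr[(\omega\otimes Q)K(z_i)]\geq0 .
\end{equation}

\begin{lemma}\label{lem:dominance}
Let $\omega$ be a state on $V$ and $Q$ a projector of rank $k$. Put
$\tau_i=\Tr[(\omega\otimes Q)P_i]$ and
$\tau^{(k)}_i=\Tr[(\proj{v}\otimes Q_k)P_i]$. If $c_1\geq\dots\geq c_J$,
then
\begin{equation}
\sum_ic_i\tau_i\leq\sum_ic_i\tau_i^{(k)} .
\end{equation}
If the $c_i$ are distinct, equality holds only when $\tau=\tau^{(k)}$.
\end{lemma}

\textbf{Proof}: Both $\tau$ and $\tau^{(k)}$ sum to $k$. By summation
by parts, it suffices to show that each partial sum
$\tau_1+\dots+\tau_j$ is at most the corresponding sum for
$\tau^{(k)}$. The $\tau_i$ are the residues of
\begin{equation*}
g(z)=1+\Tr[(\omega\otimes Q)K(z)]=1+\sum_i\frac{\tau_i}{z-x_i}.
\end{equation*}

1. We locate the zeros of $g$. If $\tau_i>0$, then $g(z)\to-\infty$ as
$z\uparrow x_i$, while $g(z_i)\geq0$ by Eq.~(\ref{eq:ppt}). So $g$ has
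a zero $\zeta_i\in[z_i,x_i)$. If $\tau_i=0$, put $\zeta_i=x_i$. The
$\zeta_i$ are $J$ distinct roots of the monic polynomial
$g(z)\prod_i(z-x_i)$, which has degree $J$. Writing $t_i=x_i-\zeta_i$,
we obtain
\begin{equation}\label{eq:gt}
g(z)=\prod_i\frac{z-x_i+t_i}{z-x_i},\qquad 0\leq t_i\leq d_i .
\end{equation}
The coefficient of $1/z$ at infinity shows that $\sum_it_i=k$.

2. We deform $t$ into $(k_1,\dots,k_J)$, and follow the residues
$\tau_i$ of the product (\ref{eq:gt}). Suppose the two vectors differ.
Let $a$ be the first index with $t_a<d_a$, and $b$ the last with
$t_b>0$. Then $a<b$. Raise $t_a$ and lower $t_b$ at unit speed until
$t_a=d_a$ or $t_b=0$. Along the way,
\begin{equation}
\dot\tau_i=(\zeta_a-\zeta_b)\,
\frac{\prod_{l\neq a,b}(x_i-\zeta_l)}{\prod_{l\neq i}(x_i-x_l)} .
\end{equation}
Here $\zeta_a>\zeta_b$, and the denominator has sign $(-1)^{i-1}$. The
factor $x_i-\zeta_l$ is negative for $l<i$ and non-negative otherwise.
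Thus $\dot\tau_i\geq0$ for $i\leq a$, and $\dot\tau_i\leq0$ for
$a<i\leq b$. For $i>b$ we have $\zeta_i=x_i$, so $\dot\tau_i=0$. Since
$\sum_i\dot\tau_i=0$, no partial sum decreases.

Each such move increases $a$ or decreases $b$, so finitely many moves
reach $(k_1,\dots,k_J)$. By Eq.~(\ref{eq:product}), the residues there
are $\tau^{(k)}$. \qed

Call a linear map $T$ from $d\times d$ matrices to operators on $V$
\emph{covariant} if $q(U)T(A)q(U)^\dagger=T(UAU^\dagger)$. The next
lemma carries inequalities from the vector $v$ to every spectrum $p$.
It is proved in Appendix \ref{app:maximum} by a maximum principle.

\begin{lemma}\label{lem:maximum}
Let $T$ be covariant and Hermiticity-preserving, with $T(\Id)=0$. If
$\bra{v}T(Q_m)\ket{v}\geq0$ for all $m$, then $\Tr[q(p)T(Q_m)]\geq0$
for all $m$ and all $p_1\geq\dots\geq p_d\geq0$.
\end{lemma}

Together, the two lemmas show that $v$ minimizes all the misalignments
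at once.

\begin{lemma}\label{lem:key}
For every spectrum $p$ and all $k,m<d$, the minimum of
\begin{equation}
\int\Delta_{km}(U)\,\Tr[\omega\,q(UpU^\dagger)]\,\dd U
\end{equation}
over states $\omega$ on $V$ is attained at $\omega=\proj{v}$.
\end{lemma}

\textbf{Proof}: By Schur's lemma,
$\int\Tr[\omega\,q(UpU^\dagger)]\dd U$ does not depend on $\omega$. So
the claim is that $\Tr[q(p)T(Q_m)]\geq0$, where
\begin{equation*}
T(A)=\int\Tr(Q_kUAU^\dagger)\,q(U)^\dagger\big(\proj{v}-\omega\big)q(U)\,\dd U .
\end{equation*}
This map is covariant and Hermiticity-preserving, and $T(\Id)=0$. By
Lemma \ref{lem:maximum}, we need only check the sign of
\begin{equation}\label{eq:base}
\bra{v}T(Q_m)\ket{v}=\Tr\big[\big((\proj{v}-\omega)\otimes Q_k\big)C_m\big],
\end{equation}
where
\begin{equation*}
C_m=\int q(U)\proj{v}q(U)^\dagger\otimes UQ_mU^\dagger\,\dd U .
\end{equation*}
The operator $C_m$ commutes with the group, so it is a combination of
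the $P_i$. We have $\Tr(C_mP_i)=\tau_i^{(m)}$ and
$\Tr P_i=D\tau_i^{(d)}$. Hence $C_m=D^{-1}\sum_ic_iP_i$ with
\begin{equation}
c_i=\frac{\tau_i^{(m)}}{\tau_i^{(d)}}
=\prod_{l=1}^J\frac{x_i-x_l+m_l}{x_i-x_l+d_l},
\end{equation}
by Eq.~(\ref{eq:product}). Let $j$ be the first index with $m_j<d_j$.
For $i>j$ we have $m_i=0$, so $c_i=0$. The factors with $l<j$ equal
$1$. Those with $l\geq j$ are non-negative, increasing functions of
$x_i$ on $x_i\geq x_j$. Therefore $c_1\geq\dots\geq c_J$, and Lemma
\ref{lem:dominance} shows that (\ref{eq:base}) is non-negative. \qed

\textbf{Proof of Theorem \ref{thm:main}}: Write
$\sigma_y=W_ys_yW_y^\dagger$ with a measurable choice of unitaries
$W_y$. Let $M_{y,\lambda}$ be the $\lambda$ block of $M_y$, with
$\mathbb{C}^{N_\lambda}$ traced out. Define numbers
$\kappa(y|\lambda)\geq0$ and states $\omega_{y,\lambda}$ by
\begin{equation}\label{eq:blocks}
M_{y,\lambda}=N_\lambda D_\lambda\,\kappa(y|\lambda)\,
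q_\lambda(W_y)\,\omega_{y,\lambda}\,q_\lambda(W_y)^\dagger .
\end{equation}
Since $\int M_{y,\lambda}\dd y=N_\lambda\Id$, each
$\kappa(\cdot|\lambda)$ is a probability density.

The procedure $\A^\star$ performs HWM and obtains $(\lambda,U)$. It
then draws $y$ from $\kappa(\cdot|\lambda)$ and reports
$Us_yU^\dagger$.

Let $\rho$ have spectrum $p$. By the invariance of $\ell$ and of Haar
measure, the right side of Eq.~(\ref{eq:main}) equals
\begin{multline*}
\sum_\lambda N_\lambda D_\lambda\int\!\dd y\,\kappa(y|\lambda)\\
\times\int\ell(UpU^\dagger,s_y)\,
\Tr[\omega_{y,\lambda}\,q_\lambda(UpU^\dagger)]\,\dd U .
\end{multline*}
The left side is the same expression with $\proj{v_\lambda}$ in place
of $\omega_{y,\lambda}$. Insert Eq.~(\ref{eq:align}). The term
$\ell(p,s_y)$ contributes equally to both sides, and Lemma
\ref{lem:key} compares each of the others. \qed

\textbf{The Bayesian Experimentalist: }
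Now suppose that $\rho$ is drawn from a unitarily invariant prior
$\pi$. Its distribution over spectra is arbitrary. For a partition
$\mu$, define
\begin{equation}
c_\mu=\frac{1}{D_\mu}\int\Tr\,q_\mu(\rho)\,\pi(\dd\rho).
\end{equation}
Outcomes with $c_\lambda=0$ never occur. For the others, define a
vector $\hat s^\lambda$ by its partial sums,
\begin{equation}\label{eq:estimate}
\sum_{a\leq k}\hat s^\lambda_a=\sum_{a\leq k}\frac{c_{\lambda+e_a}}{c_\lambda}
\prod_{\substack{b\leq k\\ b\neq a}}
\Big(1+\frac{1}{\lambda_a-\lambda_b+b-a}\Big).
\end{equation}
The product vanishes when $\lambda+e_a$ is not a partition, and such
terms are omitted.

\begin{theorem}[The best procedure]\label{thm:bayes}
Let $\pi$ be a unitarily invariant prior. Among all procedures on $n$
copies, Alice's expected reward under every invariant proper scheme is
greatest if she:
\begin{enumerate}
\item performs HWM, obtaining $(\lambda,U)$;
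\item reports her posterior mean, which is $U\hat s^\lambda U^\dagger$.
\end{enumerate}
Suppose further that the scheme is strictly proper, and that $\pi$
gives positive weight to the full-rank states other than $\Id/d$. Then
every optimal procedure satisfies
\begin{equation*}
\sigma_y=W_y\hat s^\lambda W_y^\dagger,\quad
M_{y,\lambda}\propto q_\lambda(W_y)\proj{v_\lambda}q_\lambda(W_y)^\dagger
\end{equation*}
for almost every $y$ and every $\lambda$ with $M_{y,\lambda}\neq0$.
\end{theorem}

\textbf{Proof}: For a fixed measurement, the posterior mean maximizes
the expected reward of a proper scheme, uniquely if the scheme is
strictly proper \cite{BKH}. (This follows from the linearity of $R$ in
$\rho$.) Averaging Theorem \ref{thm:main} over $\pi$ shows that the
measurement may be taken to be HWM. This proves optimality. It remains
to compute the mean and to prove uniqueness.

1. Schur's lemma gives $\int q_\mu(\rho)\pi(\dd\rho)=c_\mu\Id$, so
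\begin{equation}\label{eq:C}
C=\int q_\lambda(\rho)\otimes\rho\;\pi(\dd\rho)
=\sum_ic_{\lambda+e_{a_i}}P_i .
\end{equation}
These coefficients decrease with $i$, by an argument of Sra \cite{Sra}.
For positive definite $\rho=e^h$, the formulas of Weyl and
Harish-Chandra \cite{HC} give
\begin{equation*}
\frac{\Tr\,q_\mu(\rho)}{D_\mu}=B(h)\,I(\mu+\delta),\quad
I(\nu)=\int e^{\Tr(\nu UhU^\dagger)}\dd U,
\end{equation*}
where $B(h)>0$ and $\delta_a=(d+1)/2-a$. The function $I$ is symmetric
and convex. It is strictly convex in each direction $e_a-e_b$ unless
$h$ is scalar. For $a<b$, the point $\lambda+\delta+e_b$ lies strictly
between $\lambda+\delta+e_a$ and the image of that point under
exchanging coordinates $a$ and $b$. So $I$ is no larger at the first
point than at the second, and is smaller if $h$ is not scalar. The weak
inequality between normalized characters extends to singular $\rho$ by
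continuity. Thus the coefficients in Eq.~(\ref{eq:C}) are
non-increasing, and strictly decreasing under the extra assumption on
$\pi$.

2. Consider an outcome whose effect on $V_\lambda$ is proportional to a
state $\omega$. Its posterior mean $\overline\rho$ satisfies
\begin{equation}\label{eq:mean}
\Tr(Q\overline\rho)=\Tr[(\omega\otimes Q)C]/c_\lambda .
\end{equation}
For $\omega=\proj{v_\lambda}$, the mean is diagonal, because $\omega$
is fixed by diagonal unitaries. Its entries are non-increasing, because
Lemma \ref{lem:dominance} shows that $Q_k$ maximizes (\ref{eq:mean})
among projectors of rank $k$. Taking residues in
Eq.~(\ref{eq:product}) gives Eq.~(\ref{eq:estimate}). The mean for
general $U$ follows by covariance.

3. Under the extra assumptions, let $\A$ be optimal. Then $\A^\star$ is
optimal too, so $s_y=\hat s^\lambda$ almost surely. Alice could also
learn $\lambda$ before running $\A$, without disturbing
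$\rho^{\otimes n}$. So $\sigma_y$ must almost surely be the posterior
mean given both $y$ and $\lambda$. For the state $\omega_{y,\lambda}$
of Eq.~(\ref{eq:blocks}), Eq.~(\ref{eq:mean}) now yields
\begin{equation*}
\Tr[(\omega_{y,\lambda}\otimes Q_k)C]=\Tr[(\proj{v_\lambda}\otimes Q_k)C]
\end{equation*}
for every $k$. By the equality case of Lemma \ref{lem:dominance}, the
same holds with $X$ in place of $C$. That is,
$\sum_{a\leq k}\Tr(\omega_{y,\lambda}E_{aa})=\sum_{a\leq k}\lambda_a$
for every $k$. No weight of $V_\lambda$ has a larger partial sum than
$\lambda$, and every other weight has a smaller one. Hence
$\omega_{y,\lambda}=\proj{v_\lambda}$. \qed

For example, let $\rho$ be the marginal of a uniformly random pure
state on $\mathbb{C}^d\otimes\mathbb{C}^r$. The case $r=d$ is the
Hilbert--Schmidt prior. The hook-content formula gives
$C/c_\lambda=(r+X)/(rd+n)$, so
\begin{equation}
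\hat s^\lambda_a=\frac{\lambda_a+r}{n+rd}.
\end{equation}
The optimal estimate is the classical ``add $r$'' rule, with the rows
of the Young diagram serving as counts.

\textbf{The Cautious Experimentalist: }
Alice may have no prior, and know only that $\rho$ lies in a unitarily
invariant set, such as the set of all states or of states with rank at
most $r$. The right side of Eq.~(\ref{eq:main}) is at most the
worst-case risk of $\A$ on that set. So for every alignment loss,
\emph{restricting Alice to HWM leaves the minimax risk unchanged}. What
remains is the classical problem of choosing a spectrum given
$\lambda$.

When the spectrum is known, that problem is solved too. The procedure
of Theorem \ref{thm:bayes} is then Bayes optimal and has constant risk,
so it is minimax for every invariant proper scheme. Suppose, for
instance, that $\rho$ is maximally mixed on an unknown subspace of
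dimension $r$. The hook-content formula gives
$C/c_\lambda=(r+X)/[r(d+X)]$. Evaluating Eq.~(\ref{eq:product}) at
$z=-d$, we find
\begin{equation*}
\hat s^\lambda_a=\frac1r\bigg[1-\frac{d-r}{\lambda_a+d-a+1}
\prod_{b<a}\frac{\lambda_b+d-b}{\lambda_b+d-b+1}\bigg].
\end{equation*}
For $r=1$ and relative entropy, this recovers the recent pure-state
theorem of Hayashi, Dasgupta and Warsi \cite{HDW}.

The fidelity $F=\|\sqrt\rho\sqrt\sigma\|_1^2$ is not the reward of any
scheme, but Theorem \ref{thm:main} still controls it. Put
$H=\Tr(\sqrt\rho\sqrt\sigma)$. Clearly $H\leq\sqrt F$, and H\"older's
inequality gives $F\leq H$. Hence $1-H\leq1-F\leq2(1-H)$. Since $1-H$
is an alignment loss, Eq.~(\ref{eq:main}) holds for infidelity with a
factor of $2$ on the right. We have not proved that HWM is exactly
optimal for infidelity or for trace distance, and we leave both
questions open. Some symmetry assumption is certainly needed. If the
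prior sits on two orthogonal pure states, a projective measurement
identifies the state perfectly and HWM does not.

The idea that one measurement can be optimal for several figures of
merit goes back to Tarrach and Vidal \cite{TarrachVidal}, who studied
qubits with isotropic priors. HWM was designed for its large-deviation
behavior \cite{Keyl}, and its rate function has recently been proved
optimal among covariant protocols \cite{Grootveld}. It also underlies
sample-optimal tomography \cite{OW,PSW}. The closest mathematical
relative of Lemma \ref{lem:dominance} is the theorem of Lieb and
Solovej \cite{LiebSolovej} on coherent states in symmetric
representations. They allow many output copies, whereas we treat one
output copy and arbitrary representations. Describing a measure by
interlacing zeros and poles, as we did in its proof, is Kerov's method
\cite{Kerov}.

Ref.~\cite{BKH} argued that honesty determines how an experimentalist
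should process her data. When no basis is preferred and she can measure
her copies jointly, it also determines how she should collect them.

\appendix

\section{Two facts about the resolvent}
\label{app:resolvent}

Differentiating the definition of a covariant map gives
\begin{equation}\label{eq:comm}
[E_{ab},T(A)]=T([e_{ab},A]).
\end{equation}
Write $K(z)=\sum_{a,b}K_{ab}\otimes e_{ab}$. Because $K(z)$ commutes
with the group, the partial trace
$T(A)=\Tr_{\mathbb{C}^d}[(\Id\otimes A)K(z)]$ is covariant. Note that
$K_{ab}=T(e_{ba})$.

We first prove Eq.~(\ref{eq:product}), whose case $k=d$ is the
Perelomov--Popov formula \cite{PP}. The $(a,a)$ block of $(z-X)K=\Id$
reads
\begin{equation}
zK_{aa}-\sum_bE_{ba}K_{ba}=\Id .
\end{equation}
Take the expectation in $v$. The terms with $b>a$ vanish, since
$\bra{v}E_{ba}=0$. For $b<a$ we have $E_{ba}v=0$, so $E_{ba}K_{ba}$ may
be replaced by the commutator, which is $K_{bb}-K_{aa}$. With $g_0=1$,
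this leaves
\begin{equation}
(z-\lambda_a+a-1)\bra{v}K_{aa}\ket{v}=g_{a-1}(z).
\end{equation}
Since $g_a=g_{a-1}+\bra{v}K_{aa}\ket{v}$, the first product in
Eq.~(\ref{eq:product}) follows. It telescopes within each run to give
the second.

For Eq.~(\ref{eq:ppt}), Schur's lemma gives $T(\Id)=(g_d(z)-1)\Id$. By
Eq.~(\ref{eq:comm}) and $KX=zK-\Id$,
\begin{align*}
\sum_bE_{ab}K_{cb}&=\sum_bK_{cb}E_{ab}+T(d\,e_{ac}-\delta_{ac}\Id)\\
&=(z+d)K_{ca}-\delta_{ac}\,g_d(z)\Id .
\end{align*}
Let $\Gamma$ denote transposition of the factor $\mathbb{C}^d$. The
last identity says that
\begin{equation}
(z+d-X^\Gamma)\,K(z)^\Gamma=g_d(z)\Id .
\end{equation}
The operator $X^\Gamma$ is Hermitian, and $g_d(z_i)=0$. Solving for
$K(z)^\Gamma$ and letting $z\to z_i$ gives
\begin{equation}
K(z_i)^\Gamma=g_d'(z_i)\,\Pi,
\end{equation}
where $\Pi$ projects onto the kernel of $z_i+d-X^\Gamma$. Now
$g_d'(z_i)=-D^{-1}\Tr[K(z_i)^2]<0$, so $K(z_i)^\Gamma\leq0$. Using
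$g_d(z_i)=0$ once more,
\begin{multline*}
1+\Tr[(\omega\otimes Q)K(z_i)]\\
=-\Tr\big[\big(\omega\otimes(\Id-Q)^{\mathsf T}\big)K(z_i)^\Gamma\big]\geq0 .
\end{multline*}
This is Eq.~(\ref{eq:ppt}). \qed

\section{From the highest weight to every spectrum}
\label{app:maximum}

We prove Lemma \ref{lem:maximum}. The differential equation below is
the standard radial form of the Casimir operator (see, e.g.,
\cite{EFK}), which we rederive. Its coupling term is a hyperbolic
version of the eigenvector flow of Ref.~\cite{BourgadeYau}.

By continuity we may take $p_a=e^{h_a}$ with $h_1>\dots>h_d$. Write
$\langle Y\rangle=\Tr[q(p)Y]$ and $\partial_a=\partial/\partial h_a$.
Put $\phi_m=\langle T(Q_m)\rangle$, so that $\phi_0=\phi_d=0$. For
$b<c$, put
\begin{equation}
\xi_{bc}=\frac{p_c}{p_b},\qquad
\gamma_{bc}=\frac{2\xi_{bc}}{(1-\xi_{bc})^2}.
\end{equation}

\emph{The equation.} Fix $b<c$ and abbreviate $\xi=\xi_{bc}$. From
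$q(p)E_{bc}=\xi^{-1}E_{bc}q(p)$, its adjoint, and cyclicity of the
trace,
\begin{equation*}
\langle E_{bc}Y\rangle=\frac{\langle[E_{bc},Y]\rangle}{1-\xi},\qquad
\langle E_{cb}Y\rangle=-\frac{\xi\langle[E_{cb},Y]\rangle}{1-\xi}.
\end{equation*}
Apply the first identity with $Y=E_{cb}Z$, and then the second with
$Y=[E_{bc},Z]$. Since $[E_{bc},E_{cb}]=E_{bb}-E_{cc}$, we get
\begin{multline*}
\langle(E_{bc}E_{cb}+E_{cb}E_{bc})Z\rangle\\
=\frac{1+\xi}{1-\xi}(\partial_b-\partial_c)\langle Z\rangle
-\gamma_{bc}\langle[E_{cb},[E_{bc},Z]]\rangle .
\end{multline*}
For $Z=T(Q_m)$, Eq.~(\ref{eq:comm}) shows that the double commutator is
$T(e_{bb}-e_{cc})$ if $b\leq m<c$, and zero otherwise. The Casimir
operator $\sum_{b,c}E_{bc}E_{cb}$ acts on $V$ as
$|\lambda+\delta|^2-|\delta|^2$. Therefore
\begin{align}
&\big(|\lambda+\delta|^2-|\delta|^2\big)\phi_m\nonumber\\
&\quad=\nabla^2\phi_m+\sum_{b<c}\frac{1+\xi_{bc}}{1-\xi_{bc}}
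(\partial_b-\partial_c)\phi_m\nonumber\\
&\qquad-\sum_{b\leq m<c}\gamma_{bc}\langle T(e_{bb}-e_{cc})\rangle .
\label{eq:radial}
\end{align}
The Weyl denominator $\Omega=e^{\delta\cdot h}\prod_{b<c}(1-\xi_{bc})$
is a signed sum of exponentials $e^{w(\delta)\cdot h}$ over
permutations $w$. So $\nabla^2\Omega=|\delta|^2\Omega$. The first-order
term in Eq.~(\ref{eq:radial}) is $2\nabla\ln\Omega\cdot\nabla\phi_m$.
Define
\begin{equation*}
\Phi_m=e^{-(\lambda+\delta)\cdot h}\,\Omega\,\phi_m,\qquad
u_b=\Phi_b-\Phi_{b-1}.
\end{equation*}
With $\mathcal{L}=\nabla^2+2(\lambda+\delta)\cdot\nabla$,
Eq.~(\ref{eq:radial}) becomes
\begin{equation}\label{eq:system}
\mathcal{L}\Phi_m=\sum_{b\leq m<c}\gamma_{bc}(u_b-u_c).
\end{equation}

\emph{The boundary values.} Every weight of $V$ is $\lambda$ minus a
sum of simple roots. Hence $\Phi_m$ is a real polynomial in the
variables $\xi_a=\xi_{a,a+1}$, and we regard it as a function on the
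cube $[0,1]^{d-1}$. It vanishes whenever some $\xi_a=1$. At the origin
it equals $\bra{v}T(Q_m)\ket{v}\geq0$. We must show that it is
non-negative on the whole cube.

Put $\theta_a=\xi_a\,\partial/\partial\xi_a$ and $\theta_0=\theta_d=0$.
On functions of the $\xi_a$,
\begin{equation*}
\mathcal{L}=\sum_{b=1}^d(\theta_{b-1}-\theta_b)^2
-2\sum_{a=1}^{d-1}(\lambda_a-\lambda_{a+1}+1)\theta_a .
\end{equation*}
By continuity, Eq.~(\ref{eq:system}) holds on $[0,1)^{d-1}$. The
function $\beta=\sum_a\sqrt{\xi_a}$ satisfies
$\mathcal{L}\beta\leq-\beta/2$.

\emph{The maximum principle.} Suppose that some $\Phi_j$ takes a
negative value. For small $\epsilon>0$, the minimum of
$\Phi_j+\epsilon\beta$ over all $j$ and the whole cube is then
negative. Let it be attained at $j=m$ and $\xi=\xi^*$. Since
$\Phi_m(\xi^*)<0$, we have $0<m<d$, no coordinate of $\xi^*$ equals
$1$, and $\xi^*\neq0$.

If $\xi_a^*=0$, every term of $\mathcal{L}$ containing $\theta_a$
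contributes zero at $\xi^*$, so we may freeze that coordinate. In the
remaining variables $\ln\xi_a$, the minimum is interior. In those
variables $\mathcal{L}$ is a sum of squares of constant vector fields
plus a first-order term. So $\mathcal{L}(\Phi_m+\epsilon\beta)\geq0$ at
$\xi^*$, and
\begin{equation}\label{eq:positive}
\mathcal{L}\Phi_m(\xi^*)\geq\epsilon\beta(\xi^*)/2>0 .
\end{equation}

On the other hand, $\Phi_j\geq\Phi_m$ at $\xi^*$ for $0\leq j\leq d$.
For fixed $b\leq m$, the coefficient $\gamma_{bc}\geq0$ is
non-increasing in $c$, and the sums $u_{m+1}+\dots+u_j=\Phi_j-\Phi_m$
are non-negative. Summation by parts gives
$\sum_{c>m}\gamma_{bc}u_c\geq0$. For fixed $c>m$, the coefficient
$\gamma_{bc}$ is non-decreasing in $b$, and the sums
$u_{j+1}+\dots+u_m=\Phi_m-\Phi_j$ are non-positive. This gives
$\sum_{b\leq m}\gamma_{bc}u_b\leq0$. The right side of
Eq.~(\ref{eq:system}) is therefore non-positive at $\xi^*$, which
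contradicts Eq.~(\ref{eq:positive}). \qed

\end{document}
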